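# LOSS AND RESOURCES DETERMINE BEHAVIOR: AN EXACT SCALING LAW FOR FACTUAL RECALL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A scaling law for loss does not say which questions a model answers, or how it fails on the rest. It has been proposed that behavior becomes predictable once a model is viewed as optimal for its resources. We prove this for factual recall, without postulating an architecture or a cost function. Facts have random keys, random answers and Zipfian frequencies $t^{-z}$. We determine the least cross-entropy attainable with given storage and data, including its leading constant. Every learner that attains it has the same limiting distribution of outputs, at every scaled frequency and on unseen keys. Deep ReLU networks with ternary weights attain it, so the law describes every global minimizer of their population loss. The law differs from the frequency threshold of existing theories. Acquisition is gradual, with logistic tails. Frequency-weighted loss on common facts is Gamma distributed with shape $1/z$. Confident hallucinations follow a power law whose exponent and constant do not depend on the distribution of answers.

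## 1 INTRODUCTION

Loss falls predictably with parameters and data (Kaplan et al., 2020; Hoffmann et al., 2022), but many behaviors share one loss. Anonymous (2026) proposes to close this gap by treating a trained model as the best one its budget affords. The resulting forecasts of acquisition and hallucination find support in synthetic tasks and in pretrained models.

Two questions remain. The first is why a network should obey the proposed budget. Proposition 1 of that paper assumes that a network's reachable outputs form a KL ball, and it covers a single query. The second concerns the evidence. The optimum there stores a fact exactly when its need exceeds a temperature. Measured acquisition does collapse onto a function of need over temperature, but the function is gradual, and a logistic has to be fitted in place of the step.

We address both questions by charging a model only for the information it retains about its data. A name does not announce how often it is asked about, so treating common and rare facts differently has a cost. With that cost included, the optimum is unique, every learner near the frontier must behave like it, and standard networks reach it. Much of its behavior can then be computed in closed form.

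## 2 Related Work

**Capacity allocation.** Hutter (2021) and Michaud et al. (2023) obtain power laws by learning items in order of frequency. Pan et al. (2025), Gu et al. (2025) and Anonymous (2026) derive this order from a budget, and we use the mutual-information budget of Gu et al. Sharp thresholds are correct when a query reveals its own frequency class for free. Wang et al. (2026) make free addressing explicit for equally frequent facts. We solve the problem without it.

**Hallucination as compression.** The closest result is by Guo & Li (2026). For membership testing, they show that memory per key is a divergence between the output laws on keys and non-keys, and that optimal testers converge to the minimizing laws when these are unique. We take from them the idea that behavior on non-keys acts as the default. Their keys all have equal importance. We treat a full spectrum of frequencies, distributions over answers, finite data and networks. The main new work is to solve the resulting variational problem (Apps. A and C).

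**Source coding.** Importance weights known only to the encoder were studied by Martinian et al. (2008), and the empirical laws of good codes by Weissman & Ordentlich (2005). Our first-order condition is that of mixture likelihoods (Lindsay, 1983), and obtaining discreteness from analyticity follows Rose (1994). Finite data enter through Good–Turing weights (Good, 1953; Karlin, 1967).

**Network capacity.** Harel et al. (2024) show that suitably shaped binary threshold networks memorize labels at one bit per weight. Our construction combines local coding (Lupanov, 1965) with rejection sampling (Harsha et al., 2010).

## 3 Modeling Factual Recall Under a Budget

Fix $z>1$ and put $a=1/z$. Fix a distribution $\pi$ with full support on $K\ge2$ answers and entropy $H$, and let $\Delta$ be the simplex over answers. Fact $t=1,2,\dots$ has need $\rho_t=t^{-z}$, a uniform key $X_t\in\{0,1\}^{\mathbb N}$ and an answer $Y_t\sim\pi$, all independent. A model $Q$ maps keys measurably to $\Delta$. Its loss is

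$$d(Q)=\sum_t\rho_tu_t,\qquad u_t=-\log Q(X_t)_{Y_t}.$$

With data size $D<\infty$, fact $t$ is seen $C_t\sim\mathrm{Poisson}(D\rho_t)$ times, independently, and the learner receives the unordered triples $(X_t,Y_t,C_t)$ with $C_t\ge1$. With $D=\infty$, it receives every $(X_t,Y_t,\rho_t)$. A possibly randomized learner has *budget* $R$ if $I(Q;\text{data})\le R$. This holds whenever it chooses among at most $e^R$ models. We write $\mu_Q$ for the law of $Q(X)$ on a fresh uniform key.

Scale is indexed by a temperature $\lambda\to0$. Put $n=\lambda^{-a}$ and $D=\tau/\lambda$, with $\tau\in(0,\infty]$ fixed. With $c_k=a\Gamma(k-a)/k!$, define:

| | scaled need $\beta_t$ | need profile $\nu$ | unseen need $b$ |
|---|---|---|---|
| $\tau=\infty$ | $\rho_t/\lambda$ | $a\beta^{-1-a}\,d\beta$ | $0$ |
| $\tau<\infty$ | $(C_t-a)_+/\tau$ | $\tau^a\sum_{k\ge1}c_k\,\delta_{(k-a)/\tau}$ | $c_1\tau^{a-1}$ |

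For a law $\mu$ on $\Delta$, let $M_y(\beta)=\int q_y^\beta\,d\mu$ and $U(\mu)=-\sum_y\pi_y\int\log q_y\,d\mu$. Set

$$G(\mu)=-\sum_y\pi_y\int\log M_y(\beta)\,\nu(d\beta)+b\,U(\mu),\tag{1}$$

omitting the last term when $b=0$. App. A shows that $G$ has a unique minimizer $\mu^\star$. From now on $M_y$ refers to $\mu^\star$. Define

$$P_{\beta,y}(dq)=\frac{q_y^\beta\,\mu^\star(dq)}{M_y(\beta)},\qquad r_\tau=\sum_y\pi_y\int\mathrm{KL}(P_{\beta,y}\|\mu^\star)\,\nu(d\beta),\qquad d_\tau=G(\mu^\star)-r_\tau.\tag{2}$$

A *ternary network* reads the first $m$ key bits through $L$ fully connected ReLU layers of width $m$. It outputs $\mathrm{softmax}(Wh/\sqrt m)$, where $h$ is the last hidden layer. All $N$ weights and biases, including $W$, lie in $\{-1,0,1\}$.

**Theorem 1 (loss and resources determine behavior).** *Fix $\tau$, and let $\lambda\to0$ with $D=\tau/\lambda$ and $R=(r_\tau+o(1))n$.*

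1. *The least expected loss at budget $R$ is $\varepsilon(R,D)=(d_\tau+o(1))\lambda n$.*

2. *Take any learners with budget $R$ and expected loss $(1+o(1))\varepsilon(R,D)$. Then $\mu_Q\to\mu^\star$ weakly, in probability. For every continuous, compactly supported $\xi$ on $(0,\infty)\times[K]\times\Delta$,*
$$\frac1n\sum_{t:\beta_t>0}\xi\big(\beta_t,Y_t,Q(X_t)\big)\to\sum_y\pi_y\iint\xi(\beta,y,q)\,P_{\beta,y}(dq)\,\nu(d\beta)\quad\text{in probability.}\tag{3}$$

3. *Ternary networks with $N\log3=R$, $L\to\infty$ and $L\le m^{1/4}$ attain this expected loss. In particular, for $D=\infty$, part 2 holds for every choice of weights whose loss is within a factor $1+o(1)$ of the network's global minimum.*

The parametrization covers $D=\infty$ and every regime in which $R/D^a$ has a positive finite limit (App. A). Apps. B and D prove the theorem.

A KL budget thus appears as a conclusion. It measures divergence between *laws of outputs*, and its default is the model's own behavior on fictitious keys. By Eq. (2), that behavior determines the model's behavior on real facts of every scaled need.

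### 3.1 Predictions

**Theorem 2 (the behavioral law).** *The following five statements hold.*

By Theorem 1, they apply to every learner on the frontier. Limits in $\beta$ and $\delta$ are taken after the limit in scale.

**Prediction 1. The frontier (App. A).** With unlimited data,

$$\varepsilon(R,\infty)\sim\frac{r_\infty^{\,z}}{z-1}R^{-(z-1)},\qquad\lambda\sim(z-1)\frac{\varepsilon(R,\infty)}{R},\qquad r_\infty>H.$$

Storing the $R/H$ most needed answers with free addressing gives the first formula with $H$ in place of $r_\infty$. The step frontier is therefore unattainable by a constant factor.

**Prediction 2. Gradual acquisition (App. C).** Let $\bar q_y=M_y(1)$, and let $h_y(\beta)=(\mathbb E_{P_{\beta,y}}q_y-\bar q_y)/(1-\bar q_y)$ be the mean acquired fraction. It is analytic and strictly increasing, and

$$\log\frac{h_y(\beta)}{1-h_y(\beta)}=\log\beta+O(1)\quad\text{uniformly on }(0,\infty).$$

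**Prediction 3. Equipartition (App. C).** Under $P_{\beta,y}$, as $\beta\to\infty$,

$$-\beta\log q_y\ \longrightarrow\ \mathrm{Gamma}(1/z,\,1)$$

in distribution and in all moments. Common facts thus each contribute a mean need-weighted loss of $\lambda/z$, whatever their need or content.

**Prediction 4. Confident hallucination (App. C).** On an unseen fact, the limiting probability of giving some wrong answer confidence at least $1-\delta$ satisfies

$$\sum_y(1-\pi_y)\,\mu^\star(q_y\ge1-\delta)\ \sim\ \frac{\delta^{a}\,\min\{\tau,\log(1/\delta)\}^{1-a}}{\Gamma(1+a)\,\Gamma(1-a)}\qquad(\delta\to0).\tag{4}$$

The right side involves neither $K$ nor $\pi$, and it does not shrink with scale at fixed $\tau$.

**Prediction 5. One guess (App. A).** For uniform $\pi$, $\mu^\star$-almost every output has the form $(1-h)\pi+h\,\delta_{\hat y}$ with $h\in[0,1)$. If also $K\ge3$, the possible values of $h$ accumulate only at 1. A discrete set of prototypes therefore arises without being assumed.

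## 4 Conclusion

For Zipfian facts, near-optimal loss at a given budget leaves only one limiting behavior. That behavior has the collapse onto need over temperature and the gradual rise reported by Anonymous (2026). Its tails correspond to a logistic width of 1, whereas that paper fits 1.5 using proxies for need. We ran no experiments and do not claim to account for the difference.

The results cover independent facts with unstructured keys and a fixed answer set. They do not cover hierarchical tasks, and they do not show that gradient descent reaches the frontier. Predictions 3 and 4 give necessary conditions, with no fitted constants, for testing whether it does.

## A THE OPTIMUM

Setting: § 3's $\nu$, $b$ and $G$. Throughout the appendices, $c$ and $C$ are positive constants that may depend on $z,\pi,\tau$. Since $c_k\sim ak^{-1-a}$, both profiles satisfy

$$\nu((B,\infty))\sim B^{-a}\ \ (B\to\infty),\qquad\int_0^B\beta\,\nu(d\beta)\le CB^{1-a}\ \ (B>0).\tag{A.1}$$

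**Existence.** $G$ is convex and, by Fatou's lemma, lower semicontinuous on the compact set of laws on $\Delta$. The uniform law has $\int q_y^\beta\,d\mu\ge(1+\beta)^{1-K}$ and hence finite $G$. So a minimizer $\mu$ exists. It puts no mass on $\{q_y=0\}$, because either $b>0$ or $\nu$ has infinite mass.

**First-order condition.** With $M_y$ computed from $\mu$, define on the open simplex

$$\Psi(q)=\sum_y\pi_y\psi_y(q_y),\qquad\psi_y(p)=\int\Big(\frac{p^\beta}{M_y(\beta)}-1\Big)\nu(d\beta)+b\Big(\log p-\int\log q_y\,d\mu\Big).$$

Differentiate $G((1-s)\mu+s\delta_q)$ at $s=0^+$. The difference quotients of the integrand decrease as $s\downarrow0$, by convexity. At $s=1/2$ they are at most $\min\{2\log2,\beta\log(1/q_y)\}$, which is integrable. Monotone convergence gives $\psi_y>-\infty$ and $\Psi\le0$. Each $\psi_y$ is therefore finite on $(0,1)$.

Next, $p^\beta/M_y-1\ge p^\beta-1$, and $\int(1-M_y)\,d\nu\le-\int\log M_y\,d\nu<\infty$. Fubini's theorem therefore applies and gives $\int\Psi\,d\mu=0$. Hence

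$$\Psi\le0,\qquad\mu(Z)=1\ \text{ for }Z=\{\Psi=0\}.\tag{A.2}$$

**One convex coordinate.** We have $\psi_y(0^+)=-\infty$ and

$$p\,\psi_y'(p)=b+\int\frac{\beta p^\beta}{M_y(\beta)}\,\nu(d\beta).\tag{A.3}$$

This is a Laplace transform in $-\log p$, so $\psi_y$ is analytic and increasing. Differentiating twice more gives

$$\big(p\,\psi_y''(p)\big)'=\frac b{p^2}+\int\frac{\beta(\beta-1)^2p^{\beta-2}}{M_y(\beta)}\,\nu(d\beta)>0.$$

So there is $p_y\le1$ with $\psi_y''<0$ below $p_y$ and $\psi_y''>0$ above it. Since $\psi_y(0^+)=-\infty$, we have $p_y>0$.

A point of $Z$ maximizes $\Psi$. It cannot have two coordinates above their thresholds, since $\Psi$ would be strictly convex along a transfer of mass between them. Thus $Z$ splits into disjoint sets $Z_y=Z\cap\{q_y>p_y\}$ and a remainder $Z_0$. Two points of $Z_y$ with the same $q_y$ coincide, for otherwise strict concavity would give their midpoint $\Psi>0$. Likewise $Z_0$ has at most one point.

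**Uniqueness.** By strict convexity of $-\log$ and continuity, two minimizers have the same $M_y$ on the support of $\nu$. That support contains a progression $\beta_0+j\beta_1$, $j\ge0$. The two measures $q_y^{\beta_0}d\mu$ therefore give $q_y^{\beta_1}$ the same moments, so the minimizers give $q_y$ the same law. They then share $\Psi$ and $Z$. On $Z_y$ the output is a function of $q_y$, and $Z_0$ takes the remaining mass. The minimizers coincide. □

**Proof of Prediction 5.** For uniform $\pi$, uniqueness makes all $\psi_y$ equal. At a point of $Z$, the coordinates at or below the threshold are equal by strict concavity, and at most one lies above it. This gives the stated form. The function $h\mapsto\Psi((1-h)\pi+h\delta_{\hat y})$ is analytic on $(-1/(K-1),1)$. For $K\ge3$ it tends to $-\infty$ at the left end, so its zeros are isolated. □

**Proof of Prediction 1.** Let $A(\beta)=-\sum_y\pi_y\log M_y(\beta)$. Then $A'(\beta)=\sum_y\pi_y\mathbb E_{P_{\beta,y}}[-\log q_y]$, and Eq. (2) gives

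$$d_\tau=\int\beta A'(\beta)\,\nu(d\beta)+b\,U(\mu^\star).\tag{A.4}$$

Take $\tau=\infty$. Tonelli's theorem gives $G(\mu^\star)=\int A'(\beta)\beta^{-a}d\beta$. So $d_\infty=aG(\mu^\star)$ and $r_\infty=(1-a)G(\mu^\star)$. Substituting $n\sim R/r_\infty$ and $\lambda=n^{-z}$ in Theorem 1 yields both asymptotic formulas.

For $\beta\le1$, Jensen's inequality gives $M_y(\beta)\le M_y(1)^\beta$, so $A(\beta)\ge\beta H$. For $\beta>1$, $\sum_yM_y(\beta)<1$, so $A(\beta)>H$. Hence $G(\mu^\star)>H\int\min\{\beta,1\}\,d\nu=H/(1-a)$. □

**Every ratio occurs.** For finite $\tau$, $R/D^a\to\tau^{-a}r_\tau$. We show that this takes every positive value. Assign to a family of laws $(\mu,(P_{k,y}))$ the loss and rate

$$\mathsf d=c_1U(\mu)+\sum_{k,y}\pi_yc_k(k-a)\,\mathbb E_{P_{k,y}}[-\log q_y],\qquad\mathsf r=\sum_{k,y}\pi_yc_k\,\mathrm{KL}(P_{k,y}\|\mu).$$

By the Gibbs variational formula, Eq. (2) gives the unique minimizer of $\mathsf d+\tau\mathsf r$, and its rate is $\tau^{-a}r_\tau$. The minimum is finite and concave in $\tau$, hence continuous. Both $\mathsf d$ and $\mathsf r$ are lower semicontinuous on a compact space. Uniqueness therefore makes each continuous along the minimizers.

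Comparison with uniform $\mu$ gives $\mathsf r\le C/\tau+K\sum_kc_k\log(1+k/\tau)$, which vanishes as $\tau\to\infty$. As $\tau\to0$, comparison with $(1-s)\delta_\pi+s\cdot\text{uniform}$ for small $s$ gives $\limsup\mathsf d\le c_1H$. Any limit point then has $\mu=\delta_\pi$ and every $P_{k,y}$ at a vertex, so its rate is infinite. Hence $\mathsf r\to\infty$. □

## B Proof of Theorem 1: Lower Bound and Behavior

Setting: any learner with budget $R$ and finite expected loss. Let $\mathcal W$ collect all keys, answers and counts, so $I(Q;\mathcal W)\le R$.

**Effective needs.** For finite $D$, let $n_k=\#\{t:C_t=k\}$ and $S_k=\sum_{t:C_t=k}\rho_t$. For $k\ge1$, the function $x\mapsto\Pr(\mathrm{Poisson}(Dx^{-z})=k)$ is unimodal, is at most 1, and has integral $c_kD^a$. Therefore

$$|\mathbb En_k-c_kD^a|\le1\ \ (k\ge1),\qquad\mathbb ES_k=\frac{k+1}{D}\,\mathbb En_{k+1}\ \ (k\ge0).\tag{B.1}$$

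Also $\operatorname{Var}n_k\le\mathbb En_k$ and $\operatorname{Var}S_k\le(k+1)(k+2)\mathbb En_{k+2}/D^2$, so both concentrate for fixed $k$.

Set $w_t=S_{C_t}/(\lambda n_{C_t})$ for seen facts and $w_0=S_0/\lambda$. Since $(k+1)c_{k+1}=(k-a)c_k$, we have $w_t-\beta_t\to0$ in probability on each count class, and $w_0/n\to b$. For $D=\infty$, set $w_t=\beta_t$ and $w_0=0$. In both cases $n^{-1}\sum_t\delta_{(\beta_t,Y_t)}\to\nu\otimes\pi$ vaguely on $(0,\infty)\times[K]$, in probability.

Given the counts, permuting the pairs $(X_t,Y_t)$ within a count class changes neither their law nor the data. Facts in one class thus have equal expected loss. Unseen pairs are independent of $Q$. Hence

$$\mathbb E\,d(Q)/\lambda=\mathbb E\Big[\sum_{t:\beta_t>0}w_tu_t+w_0U(\mu_Q)\Big].\tag{B.2}$$

**Change of measure.** Assume $|\xi|\le1$ and that $\xi$ vanishes for $\beta\notin J_0$. Here $J_0\subset J$ are compact intervals in $(0,\infty)$ whose endpoints are not atoms of $\nu$. Let $n_\xi=\#\{t:\beta_t\in J_0\}$.

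For $\beta_t\in J$, put $A_t=-\log\int q_{Y_t}^{w_t}d\mu_Q$. This is almost surely finite. Indeed, a model with $q_y=0$ $\mu_Q$-almost everywhere has infinite loss on an independent $\mathcal W$, and finite information makes the joint law absolutely continuous with respect to the product law.

Let $\bar\xi_t$ be the mean of $\xi(\beta_t,Y_t,\cdot)$ under the tilted law $e^{A_t}q_{Y_t}^{w_t}d\mu_Q$. For $s\ge0$, define

$$E=\sum_{\beta_t\in J_0}\big[\xi(\beta_t,Y_t,Q(X_t))-\bar\xi_t\big],\qquad\Theta=\sum_{\beta_t\in J}(A_t-w_tu_t)+s|E|-\frac{s^2n_\xi}2.$$

Fix a model independently of $\mathcal W$, and condition on counts and answers. The outputs $Q(X_t)$ are then i.i.d. with law $\mu_Q$, and $\exp\sum(A_t-w_tu_t)$ is the density of the product of their tilts. Hoeffding's lemma under that product, applied to $E$ and $-E$, gives $\mathbb Ee^\Theta\le2$.

The inequality $\mathbb E_P\Theta\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^\Theta$ (Donsker & Varadhan, 1975) now gives $\mathbb E\Theta\le R+\log2$ for the learned model. With Eq. (B.2),

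$$\mathbb E\Big[\frac1n\sum_{\beta_t\in J}A_t+\frac{w_0}nU(\mu_Q)\Big]+\frac{s\,\mathbb E|E|}n\le\frac{\mathbb E\,d(Q)}{\lambda n}+r_\tau+\frac{s^2}2\nu(J_0)+o(1).\tag{B.3}$$

**Limit.** Take any subsequence along which $\mathbb E\,d(Q)/(\lambda n)$ tends to a finite $\bar d$ and $\mu_Q$ converges in distribution to a random law $\mu$. The terms in the bracket are nonnegative and lower semicontinuous in $(w_t,\mu_Q)$. Apply Skorokhod representation and Fatou's lemma, and then let $J\uparrow(0,\infty)$:

$$\mathbb E\,G(\mu)+s\limsup\frac{\mathbb E|E|}{n}\le\bar d+r_\tau+\frac{s^2}2\nu(J_0).$$

At $s=0$ this gives $\bar d\ge d_\tau$, the lower bound in part 1.

If $\bar d=d_\tau$, uniqueness forces $\mu=\mu^\star$ almost surely. Cancelling $G(\mu^\star)$, dividing by $s$ and letting $s\downarrow0$ gives $\mathbb E|E|=o(n)$. Finally, tilted means are continuous in the exponent and in the base law at $\mu^\star$. So $n^{-1}\sum\bar\xi_t$ tends to the right side of Eq. (3). Together with the upper bound of App. D, this proves part 2. □

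## C Formal Treatment of Predictions 2–4

Setting: App. A, with $y$ fixed and $M=M_y$. Let $\Phi(u)=\mu^\star(-\log q_y\le u)$, so that $M$ is the Laplace transform of $d\Phi$. For small $u$, put

$$\sigma(u)=c_1\min\{\tau,\log(1/u)\}^{a-1},\qquad V(u)=\frac{a\pi_y}{1-\pi_y}\cdot\frac{u^a}{\sigma(u)}.$$

Both are nondecreasing near 0, and $\sigma$ is slowly varying.

**Lemma C.1.** *As $u\to0$, $M(1/u)\sim V(u)$ and $\Phi(u)\sim V(u)/\Gamma(1+a)$.*

The difficulty is that Eq. (A.2) gives equality only on a support that can be discrete. We bound the gaps in the support, rescale, and show that the rescaled problem has one solution.

**Reduction to one coordinate.** Eq. (A.3) gives $p\psi_{y'}'(p)\sim\sigma(p)$ as $p\to0$, for every $y'$. For finite $\tau$, the integral there vanishes in the limit. For $\tau=\infty$, use $M_{y'}(0^+)=1$ and $\int a\beta^{-a}p^\beta d\beta=\sigma(p)$.

For small $u$, let $(1-\pi_y)F(u)$ be the maximum of $\Psi$ subject to $q_y=e^{-u}$. The other coordinates lie where $\psi_{y'}''<0$. The maximizer is therefore unique, interior and smooth in $u$, with a common multiplier $\kappa=\pi_{y'}\psi_{y'}'(q_{y'})$ for $y'\ne y$.

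Thus $\kappa q_{y'}\sim\pi_{y'}\sigma(q_{y'})$, and taking logarithms gives $\log(1/q_{y'})\sim\log\kappa$ for every $y'\neq y$. The largest of these coordinates has order $u$, so $\sigma(q_{y'})\sim\sigma(u)$ for all of them. Summing over $y'$ yields

$$\kappa\sim(1-\pi_y)\frac{\sigma(u)}u,\qquad q_{y'}\sim\frac{\pi_{y'}\,u}{1-\pi_y}.\tag{C.1}$$

Consequently $F'=g_0-g$, where

$$g_0(u)=\frac{\kappa e^{-u}-\pi_yb}{1-\pi_y}\sim\frac{\sigma(u)}u,\qquad g(u)=\frac{\pi_y}{1-\pi_y}\int\frac{\beta e^{-\beta u}}{M(\beta)}\,\nu(d\beta).$$

Let $S$ be the support of $d\Phi$ in a small interval $(0,u_0)$. It accumulates at 0, since otherwise $M$ would decay exponentially and $G(\mu^\star)$ would be infinite. By Eq. (A.2), $F\le0$, with equality on $S$. So for $u\in S$ and $0<v<u$,

$$g(u)=g_0(u),\qquad\int_v^ug\le\int_v^ug_0\le2\sigma(u)\log(u/v).\tag{C.2}$$

**Upper bound.** Let $u\in S$. Since $g$ decreases, Eq. (C.2) with $v=u/4$ gives $g(u/2)\le Cg(u)$. The range $\beta>T/u$ contributes at most $e^{-T/2}g(u/2)$ to $g(u)$. This is at most $g(u)/2$ for a large constant $T$. On the remaining range, use $M(\beta)\ge e^{-\beta u}\Phi(u)$ and Eq. (A.1). The result is $\sigma(u)/u\le Cu^{a-1}/\Phi(u)$, that is, $\Phi(u)\le CV(u)$.

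This extends to all small $u$, because $\Phi$ is constant across gaps in $S$. By the form of $V$, and since $\Phi\le1$, for small $s$ and all $w>0$,

$$\Phi(sw)\le CV(s)\max\{w^{a/2},w^a\},\qquad M(1/s)\le CV(s).\tag{C.3}$$

**Lower bound.** Let $u\in S$, $T\ge2$ and $v=u/T$. Eq. (C.2) on $[v/2,u]$ gives $vg(v)\le4\sigma(u)\log(2T)$. The range $\beta\in[1/v,2/v]$ gives $g(v)\ge cv^{a-1}/M(1/v)$. Hence, with $c$ independent of $T$,

$$\frac{c\,V(u)}{T^a\log(2T)}\le M(T/u)\le\Phi(u/2)+e^{-(T-1)/2}M(1/u).$$

A large constant $T$ and Eq. (C.3) give $\Phi(u/2)\ge cV(u)$. By Eq. (C.3) again, $\Phi(\theta u)<\Phi(u/2)$ for a small constant $\theta$, so $S$ meets $(\theta u,u/2]$. Iterating, for all small $s$,

$$S\cap[\theta s,s]\ne\emptyset,\qquad\Phi(s)\ge cV(s),\qquad M(1/s)\ge cV(s).\tag{C.4}$$

**Rescaling.** Take any sequence $s\to0$. By Helly's theorem, along a subsequence $\Phi(sw)/V(s)$ converges at continuity points to some $\Phi_\infty$, with $cw^a\le\Phi_\infty(w)\le Cw^a$. By Eq. (C.3), $M(\beta/s)/V(s)$ converges locally uniformly to the Laplace transform $M_\infty$ of $d\Phi_\infty$. The function

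$$f(\beta)=\beta^{-a}/M_\infty(\beta)$$

is continuous and lies between two positive constants.

The measures $s^{-a}\nu(\cdot/s)$ tend vaguely to $a\beta^{-1-a}d\beta$. Eq. (C.4) gives $V(s)/M(\beta/s)\le C\max\{1,\beta^a\}$, which together with Eq. (A.1) controls both ends of the integral defining $g$. So $sg(sw)/\sigma(s)\to\int f(\beta)e^{-\beta w}d\beta$, locally uniformly in $w$.

Each function $w\mapsto F(sw)/\sigma(s)$ has a zero in $[\theta,1]$. Along a further subsequence, they converge locally uniformly to some $F_\infty\le0$. This limit vanishes on the support $S_\infty$ of $d\Phi_\infty$, and

$$F_\infty(w)-F_\infty(w+v)=\int_0^\infty(f-1)\,e^{-\beta w}(1-e^{-\beta v})\frac{d\beta}\beta.\tag{C.5}$$

**The limit is unique.** For $w\in S_\infty$, the left side of Eq. (C.5) is nonnegative. Integrate it against $v^{-1-a}dv$ on $(0,\infty)$:

$$\int(f-1)\,\beta^ae^{-\beta w}\frac{d\beta}\beta\ge0.\tag{C.6}$$

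Choose $w_1<w_2$ in $S_\infty$, and set

$$\chi(\beta)=\beta^a\int_{(w_1,w_2]}e^{-\beta w}d\Phi_\infty(w),\qquad\chi_0(\beta)=e^{-\beta w_1}-e^{-\beta w_2}.$$

Eq. (C.6) gives $\int(f-1)\chi\,d\beta/\beta\ge0$, and Eq. (C.5) gives $\int(f-1)\chi_0\,d\beta/\beta=0$.

Let $I=[1/w_2,1/w_1]$ and $\omega(x)=\min\{x^a,x^{-a}\}$. For any $w>0$, the part of $\beta^aM_\infty(\beta)=1/f(\beta)$ coming from $(0,w]$ is at most $C(\beta w)^a$. The part coming from $(w,\infty)$ is at most $Ce^{-\beta w/2}$. Therefore

$$|\chi-\mathbf 1_I/f|+|\chi_0-\mathbf 1_I|\le C\big(\omega(\beta w_1)+\omega(\beta w_2)\big).$$

Subtracting the two integral relations now yields

$$\int_I\frac{(f-1)^2}f\frac{d\beta}\beta\le C\int|f-1|\big(\omega(\beta w_1)+\omega(\beta w_2)\big)\frac{d\beta}\beta.\tag{C.7}$$

The right side is bounded, and $S_\infty$ accumulates at both 0 and $\infty$. So $f-1\in L^2(d\beta/\beta)$. In that space, the dilates of $\omega$ tend weakly to zero as $w_1\to0$ and $w_2\to\infty$. The right side of Eq. (C.7) therefore tends to zero, and $f\equiv1$.

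Every subsequential limit thus has $M_\infty(\beta)=\beta^{-a}$ and $\Phi_\infty(w)=w^a/\Gamma(1+a)$. This proves the lemma. □

**Proof of Prediction 4.** Take $u=-\log(1-\delta)$ in Lemma C.1, multiply by $1-\pi_y$, sum over $y$, and use $c_1=a\Gamma(1-a)$. □

**Proof of Prediction 3.** For every $x>-1$,

$$\mathbb E_{P_{\beta,y}}e^{x\beta\log q_y}=\frac{M((1+x)\beta)}{M(\beta)}\to(1+x)^{-a}.$$

This is the Gamma Laplace transform. Convergence in a neighborhood of 0 gives convergence of all moments. □

**Proof of Prediction 2.** If $q\in Z$ and $q_y\to0$, then $\psi_y(q_y)\to-\infty$, so some other coordinate $q_{y'}$ must approach 1. Eq. (C.1), applied to $y'$, makes $q_y$ comparable to $1-q_{y'}$. Lemma C.1 then gives $\mu^\star(q_y\le\delta)=O(\delta^{a/2})$. So $\log q_y$ has all moments under $\mu^\star$.

The mean $\mathbb E_{P_{\beta,y}}q_y=M(\beta+1)/M(\beta)$ is analytic. Its derivative is $\operatorname{Cov}_{P_{\beta,y}}(q_y,\log q_y)$, which is positive and finite, including at $\beta=0$. Hence $h_y(\beta)\sim c\beta$ as $\beta\to0$. Prediction 3 gives $1-h_y(\beta)\sim a/((1-\bar q_y)\beta)$ as $\beta\to\infty$. Continuity covers the range between. □

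## D Proof of Theorem 1: Networks

Setting: a ternary network as in part 3, so $n\asymp N\sim Lm^2$. We construct randomized weights with expected loss at most $(d_\tau+o(1))\lambda n$. This also proves the upper bound in part 1, by taking $L=\lfloor R^{1/10}\rfloor$ and the largest affordable $m$.

**Lane.** Reserve $O(m^{3/4})$ neurons in each layer. They can copy values, hold the constant 1, add and subtract. They compute a conjunction of $j$ literals as $\mathrm{ReLU}(\text{sum}-j+1)$. Any function from $j$ bits to $v$ bits thus takes two layers and $2^j+v$ neurons, using one conjunction per input string. Each use of key bits below takes a separate block of them, $O(\log m)$ bits in total.

**Tables.** Let $\ell\le\operatorname{polylog}m$. We claim that $L'+O(1)$ layers can hold $(1-o(1))L'm^2/\ell$ records of $\ell$ ternary digits, and deliver to the lane a record selected almost uniformly by the key.

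Index $(1-o(1))m$ storage neurons per layer by $[s]^3\times[\ell]$. An address consists of a layer $l\in[L']$, a neuron $j$ and a block $i\in[s]^3$. Its record is the list of weights from $j$ in layer $l$ to $\{i\}\times[\ell]$ in layer $l+1$. Each of the eight address coordinates has at most $m^{1/3}$ values. The lane computes its one-hot code from $\lfloor\frac12\log_2m\rfloor$ key bits, reduced modulo the range. Every address then has $1+o(1)$ times the uniform probability.

The neurons that should be active in a layer form a product set: $\{j\}$, $\{i\}\times[\ell]$, or the empty set. For each of the four neuron coordinates and each of its values, the lane supplies $2\ell+1$ copies of a bit saying that the value is excluded. Each storage neuron has bias 1 and weight $-1$ on the copies for its own four values.

By induction, at most $\ell$ storage neurons per layer are nonzero, each at most 2, so every excluded neuron outputs 0. Neuron $j$ outputs 1, and the next block outputs the record plus one. Running sums in the lane collect activations by last coordinate, and the known contribution of $j$ is subtracted. Each value $x\in\{0,1,2\}$ becomes the two bits $\mathrm{ReLU}(x-1)$ and $x-\mathrm{ReLU}(x-1)$. This proves the claim.

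**Heavy facts.** Call $t$ heavy if $\beta_t>(\log n)^{2z}$. Integral comparison shows that the expected number of heavy facts is $O(n/\log^2n)$. Use a table with at least $n/\log^3n$ records. Each lists up to $C\log n$ heavy facts addressed to it, by $C\log n$ key bits and an answer. This takes $O(1+L/\log n)=o(L)$ layers.

For large $C$, Chernoff and union bounds show that an overflow, or a repeated bit string among heavy facts, has probability $O(n^{-z-1})$. In that event, leave the table empty. The same bound holds for a false match by any given non-heavy fact.

The lane compares the key with the retrieved list. On a match, it puts a logit of about $C\log n$ on the stored answer and 0 elsewhere. Every output of the construction will have loss $O(\log n)$, so heavy facts contribute $O(n^{-z-1}\log n)=o(\lambda n)$.

**Decoder.** The remaining layers hold $(1+o(1))N/\ell$ records, with $\ell=\lfloor\frac14\log_3m\rfloor$. A key's *fingerprint* is a further $\lfloor\frac14\log_2m\rfloor$ bits. A *codeword* maps fingerprints to $\Delta$. One codeword is constantly $\pi$. The other $3^\ell-1$ have i.i.d. values from $\mu^\star$, independent of the data. A record names a codeword, and the network evaluates it at the fingerprint.

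For the resulting value $q$, the logits are $\log(1+nq_y)$, rounded down to multiples of $m^{-1/2}$ and written in unary. This adds $O(m^{-1/2})$ to each loss and caps it at $O(\log n)$. The whole decoder is one function of the record and fingerprint bits. It uses $O(4^\ell m^{1/4}+\sqrt m\log n)=o(m^{3/4})$ neurons.

**Encoder.** Fix $\gamma\in(0,1)$ and a compact interval $J_0\subset(0,\infty)$ with $\nu(J_0)>0$. Set $\beta_t'=0$ for heavy facts and for facts with $\beta_t<1/\log n$. Do the same, independently with probability $\gamma$, for facts with $\beta_t\in J_0$. Otherwise set $\beta_t'=\beta_t$ and call $t$ *coded*. Put $P_{0,y}=\mu^\star$.

Draw auxiliary independent outputs $q^{(t)}\sim P_{\beta_t',Y_t}$, and let

$$i_t=\beta_t'\log q^{(t)}_{Y_t}-\log M_{Y_t}(\beta_t').$$

Lemma C.1, Prediction 3 and the moments of $\log q_y$ give $i_t\le C\log(1+\beta_t')$ and $\mathbb E[i_t^2\mid\beta_t']\le C\log^2(1+\beta_t')$. Dominated Riemann sums for $D=\infty$, or Eq. (B.1) for finite $D$, then yield

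$$\sum_t\mathbb E\,i_t\le(1-2\gamma'+o(1))R,\qquad\sum_t\mathbb E\,i_t^2=O(n),\qquad i_t\le C\log\log n.\tag{D.1}$$

Here $\gamma'>0$ is proportional to $\gamma$, because $\mathrm{KL}(P_{\beta,y}\|\mu^\star)>0$ on $J_0$.

For a record, let $\Sigma$ be the sum of $i_t$ over the facts addressed to it. Put $B=3^{(1-\gamma')\ell}$ and $\eta=e^{-\sqrt{\log n}}$. Call the record *good* if its coded facts have distinct fingerprints and $\Pr(\Sigma>\log B\mid\text{data and coins})\le\eta$.

For a good record and a codeword, let $\Lambda=\prod_tq_{Y_t}^{\beta_t'}/M_{Y_t}(\beta_t')$. The product runs over the record's coded facts, with $q$ read from the codeword at each fingerprint. Scan the random codewords, accept each with probability $(\Lambda/B)\mathbf 1\{\Lambda\le B\}$, and store the first one accepted. In every other case, store the constant codeword.

**Loss per fact.** Condition on the count, answer, coin and key of a non-heavy fact $t$. Each other fact joins its record independently, with probability $(1+o(1))\ell/N$. By Eq. (D.1), their contributions to $\Sigma$ have total mean at most $(1-2\gamma'+o(1))\ell\log3$ and total second moment $O(\ell)$. Fact $t$ adds at most $C\log\log n$.

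For independent terms that are at most $b_0$ and have total second moment $v$, Bernstein's inequality bounds the probability of an upward deviation $x$ by $\exp(-x^2/(2v+2b_0x/3))$ (Boucheron et al., 2013). Hence

$$\Pr(\Sigma>\log B)\le\exp(-c_\gamma\log n/\log\log n)\le\eta^2$$

for large $n$. A record holds $\operatorname{polylog}n$ coded facts in expectation. A fingerprint collision among them and $t$ therefore has probability at most $m^{-1/4}\operatorname{polylog}n$. By Markov's inequality, with probability $1-O(\eta)$ the record is good and no other coded fact in it shares $t$'s fingerprint.

On that event, each trial succeeds with probability at least $(1-\eta)/B$, so all trials fail with probability at most $\eta$. The accepted codeword has density at most $\Lambda/(1-\eta)$ relative to a random codeword. Under the density $\Lambda$, the value at $t$'s fingerprint has law $P_{\beta_t',Y_t}$. Averaging over $Y_t$, with $A$ as in App. A,

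$$\mathbb E[u_t\mid\beta_t,\beta_t']\le\frac{A'(\beta_t')}{1-\eta}+O(\eta\log n).\tag{D.2}$$

**Total loss.** Non-heavy facts have expected total need at most $\lambda n\operatorname{polylog}n$, so the error terms sum to $o(\lambda n)$. Also $A'(0)=U(\mu^\star)<\infty$. Facts with $0<\beta_t<1/\log n$ therefore cost $o(\lambda n)$, and those dropped by the coins cost $O(\gamma\lambda n)$.

Sum Eq. (D.2) over the remaining facts. For $D=\infty$, use Riemann sums dominated by $\beta A'(\beta)\le C\min\{\beta,1\}$. For finite $D$, use Eq. (B.1), including the unseen class. Eq. (A.4) gives

$$\mathbb E\,d(Q)\le\big(d_\tau+O(\gamma)+o(1)\big)\lambda n.$$

Let $\gamma\to0$ slowly. The network has $3^N$ weight settings, so the learner meets the budget. For $D=\infty$, a global minimizer has no greater loss and meets the same budget. App. B therefore applies to it and to every near-minimizer. □
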